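# The Density of ω-Regular Properties over Reactive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lasso is a finite-state reactive system without input. Finkbeiner and Torfah defined the density of a linear-time property as the limiting fraction of lassos that satisfy it. We ask what happens when the system does receive input. For fixed alphabets with at least two input letters, we study the fraction of accessible $n$-state Mealy machines all of whose traces satisfy the property. We prove that this fraction converges for every ω-regular property, and we give a formula for the limit. The limit is computable, but it can be transcendental, and it can be 0 for a property that holds almost surely on all branches of a random infinite tree. For LTL, deciding whether the limit is positive is 2EXPTIME-complete, and deciding whether it is less than 1 is PSPACE-complete.

## 1 Introduction

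How likely is it that a randomly chosen finite-state system implements a given specification? Finkbeiner and Torfah [8] studied this question for lassos, the pairs $(u,v)$ that represent the words $uv^\omega$. They showed that the fraction of lassos of length $n$ satisfying an ω-regular property converges to a reachability probability in a finite Markov chain.

Up to isomorphism, the lassos of length $n$ are exactly the Mealy machines with one input letter and $n$ states, all of them reachable. The definition of density therefore extends to any number of input letters. We let $r_\varphi(n)$ be the fraction of such machines all of whose traces satisfy $\varphi$, and we write $r^\infty_\varphi$ for its limit.

One might expect $r^\infty_\varphi$ to be the probability that $\varphi$ holds on all branches of a randomly labeled infinite tree. Consider, however, two properties of a system with one input bit $\mathit{req}$ and one output bit $\mathit{gr}$:

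$$\varphi_1=\Box\Diamond(\mathit{req}\to \mathit{gr}),\qquad \varphi_2=\Box\neg \mathit{req}\ \vee\ \big(\neg \mathit{req}\ \mathcal U\ (\mathit{req}\wedge\Diamond \mathit{gr})\big).$$

The first is weak fairness, and the second says that the first request is eventually granted. Both have density 1 over lassos, and both hold almost surely on all branches of the random tree. Over machines, we find

$$r^\infty_{\varphi_1}=\frac1{1+\nu}\approx0.5565,\qquad r^\infty_{\varphi_2}=0,$$

where $\nu>0$ solves $1-\nu=e^{-2\nu}$. The first value is transcendental and is determined by cycles of bounded length. The second is due entirely to cycles whose length grows with $n$.

Our main result, Theorem 1, is that the density exists for every ω-regular property. It has the form

$$r^\infty_\varphi=\sum_V p_V\,e^{-\Lambda_V}.$$

Here $V$ ranges over certain sets of automaton states, and $p_V$ is the probability that exactly the states in $V$ remain reachable after the initial part of the machine. The exponent $\Lambda_V$ is a weighted count of the loops that are rejected from $V$. We use the formula to compute the density and to solve the two qualitative problems of [8], as summarized in Table 1.

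**Table 1.** Complexity of the qualitative problems, for at least two input letters.

| | LTL | deterministic parity |
|---|---|---|
| $r^\infty_\varphi>0$ | 2EXPTIME-complete | P-complete |
| $r^\infty_\varphi<1$ | PSPACE-complete | in NC |

**Related work.** Convergence laws for LTL are known for random Kripke structures with constant edge probability [7] and, by recent work of Lopuhaä-Zwakenberg [15], with logarithmic degree. There every violation compatible with the initial label occurs with high probability, so the limit is decided by validity. A Mealy machine has constant degree, and the number of violating words matters. Lynch [16] proved a convergence law for random unary functions, but for first-order logic, which cannot express reachability.

On random infinite trees, regular properties have algebraic probabilities [17]. Linear-time properties of branching processes were studied in [6] and by Kiefer, Semukhin and Widdershoven [12]. We use their classification of components and their method for obtaining PSPACE bounds. The classes in Table 1 match theirs, although the answers differ, as the two examples show.

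Accessible automata were enumerated by Korshunov [13]. Cai and Devroye [5] proved Poisson laws for the cycles outside the giant component of a random automaton. Our Lemma 6 follows the idea of joining a forward and a backward search, as in Karp [11]. The scale $n^{1/3}$ behind Lemma 7 is familiar from critical random digraphs [9]. These graph results do not apply directly to the product of a random machine with an automaton, whose edges are dependent.

## 2 Preliminaries

*Machines.* Fix inputs $I$ and outputs $O$, with $d=|I|\ge2$ and $m=|O|\ge 1$, and let $\Sigma=I\times O$. A *machine* with state set $[n]$ has $N=dn+1$ *arrows*: an initial arrow, and an arrow $(s,i)$ for each state $s$ and input $i$. Every arrow has a target state. The arrow $(s,i)$ also has an output $o$ and carries the label $(i,o)$.

The target of the initial arrow is the initial state. The machine is *accessible* if all states are reachable from it. The machine *satisfies* $\varphi\subseteq\Sigma^\omega$ if the label of every infinite path from the initial state is in $\varphi$. Cycles of a machine are always simple.

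*Parity Automata.* Let $\mathcal A=(Q,q_0,\delta,\mathrm{col})$ be a complete deterministic parity automaton for $\varphi$ in which all states are reachable. A run accepts if the highest color it sees infinitely often is even. A set of states is *closed* if no transition leaves it. SCC stands for strongly connected component. A pair $(s,q)$ is *reachable* if some path from the initial state of the machine to $s$ has a label $w$ with $\delta(q_0,w)=q$.

*Growth Rates.* For $W\subseteq Q$, let $\rho(W)$ be the spectral radius of the $W\times W$ matrix

$$B_W(q,q')=\tfrac1m\,|\{\sigma\in\Sigma:\delta(q,\sigma)=q'\}|.$$

Thus $m^kB_W^k(q,q')$ counts the words of length $k$ that lead from $q$ to $q'$ within $W$. If $W$ is strongly connected and $\rho=\rho(W)>0$, Perron–Frobenius theory gives three facts:

- The entries of $B_W^k/\rho^k$ are bounded.
- Each entry has a positive limit along an arithmetic progression of values of $k$.
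- Proper subsets of $W$ have smaller spectral radius.

For a state $f$ of odd color, let $C_f$ be its SCC in the subgraph of states of color at most $\mathrm{col}(f)$. Every rejecting run eventually stays in some $C_f$. We call $f$ *fatal* if $\rho(C_f)\ge1$. A closed set is *viable* if it contains no fatal state.

*The Random Tree.* Let $T$ be the complete $I$-ary tree with independent uniform outputs on its edges. The *type* of a node is the state that $\mathcal A$ reaches on the path to it. An SCC $D$ is *supercritical* if $\rho(D)>1$. It is *linear* if each $q\in D$ has an input $i_q$ such that $\delta(q,(i,o))\in D$ exactly when $i=i_q$.

Starting from a node with type in $D$, count its descendants with type in $D$ on successive levels. If $D$ is supercritical, this number tends to infinity with positive probability. If $D$ is linear, it is always 1. Otherwise it almost surely reaches 0 (see [10, Ch. V] and [12, Lemma 5]).

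*Probability.* "With high probability" (whp) refers to $n\to\infty$. The letter $c$ denotes positive constants that depend only on $\mathcal A$. If successive trials succeed with conditional probabilities $\pi_1,\pi_2,\dots$ given the past, then

$$\Pr\big(\text{all trials fail and }\textstyle\sum_j\pi_j\ge z\big)\le e^{-z}.\tag{1}$$

Indeed, $\mathbf 1[\text{the first }k\text{ trials fail}]\,e^{\pi_1+\dots+\pi_k}$ is a supermartingale.

Finally, let $\nu\in(0,1)$ solve $1-\nu=e^{-d\nu}$, and put $\theta=d\nu$ and $\kappa=de^{-\theta}$.

## 3 The Density over Reactive Systems

**Definition 1 (Density).** The density function $r_\varphi(n)$ is the fraction of accessible machines with state set $[n]$ that satisfy $\varphi$. The density $r^\infty_\varphi$ is its limit as $n\to\infty$.

Accessible machines have no nontrivial automorphisms, so counting isomorphism classes gives the same fraction.

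### 3.1 Forward and Backward Trees

The tree $T$ describes a large machine near its initial state. Let $V_h$ be the set of states reachable in $\mathcal A$ from the types on level $h$. These sets are closed and decrease to a set $V_\infty$. Put

$$p_V=\Pr(V_\infty=V).$$

Level $h$ is *$K$-rich* if it has at least $K$ nodes with type in $D$ for every supercritical SCC $D\subseteq V_h$, and at least one such node for every linear SCC $D\subseteq V_h$.

**Lemma 1.**
1. *For every $K$, almost surely level $h$ is $K$-rich and $V_h=V_\infty$ for all large $h$.*
2. *If $p_V>0$, every state of $V$ is reachable from a supercritical or linear SCC contained in $V$.*

*Proof.* For supercritical $D$, let $E$ be the event that the number of nodes on level $h$ with type in $D$ tends to infinity. For linear $D$, let $E$ be the event that this number is eventually positive. Whenever $D\subseteq V_h$, the probability of $E$ given the first $h$ levels is at least $c$. By Lévy's zero-one law, $E$ holds almost surely on the event $D\subseteq V_\infty$. This proves the first claim.

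If $q\in V_\infty$, König's lemma gives a branch all of whose types can reach $q$. The branch eventually stays in an SCC contained in $V_\infty$. Almost surely, every SCC in which a branch stays forever is supercritical or linear. ∎

A second tree describes the paths that lead *into* a state. In the random tree $G$, every node has, independently for each $\sigma\in\Sigma$, a Poisson$(1/m)$ number of children joined to it by edges labeled $\sigma$. Edges point towards the root, and $w_y$ is the label of the path from the node $y$ to the root. The expected number of nodes with $w_y=w$ is $m^{-|w|}$.

For closed $V$, put

$$R^h_V=\{\delta(p,w_y): p\in V,\ y\text{ has depth }h\}.$$

We use this notation for other labeled trees as well. In $G$, these sets decrease to a set $R_V$. For $P\subseteq V$, define

$$x_V(P)=\Pr(R_V\cap P\ne\emptyset).$$

Let $\sigma^{-1}P=\{q\in V:\delta(q,\sigma)\in P\}$, and consider the monotone map

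$$\Phi(x)(P)=1-\exp\Big(-\frac1m\sum_{\sigma\in\Sigma}x(\sigma^{-1}P)\Big).\tag{2}$$

Splitting $G$ at the root shows that the probabilities $\Pr(R_V^h\cap P\neq\emptyset)$ are the iterates of $\Phi$, started at $\mathbf 1[P\ne\emptyset]$. Hence $x_V$ is the greatest fixed point of $\Phi$ with values in $[0,1]$ and $x(\emptyset)=0$.

The tree $G$ is infinite with probability $\nu$. Let $G^*$ consist of the root and all nodes with infinitely many descendants. By Poisson thinning, $G^*$ is a branching process with independent uniform edge labels. Its root has a Poisson$(\theta)$ number of children. Every other node has a Poisson$(\theta)$ number conditioned to be positive.

A tree cut at depth $h$ is *$K$-thick* if the following holds for every closed $V$ and every $q\in R^h_V$: some state $p$ of a supercritical SCC in $V$ satisfies $\delta(p,w_y)=q$ for at least $K$ nodes $y$ of depth $h$.

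**Lemma 2.**
1. *For $q\in V$, we have $x_V(\{q\})>0$ if and only if $q$ is reachable from a supercritical SCC contained in $V$.*
2. *Fix $K$. With probability tending to 1 as $h\to\infty$, the tree $G^*$ cut at depth $h$ is $K$-thick, and its sets $R^h_V$ equal the sets $R_V$.*

*Proof.* For an SCC $D$ and $p\in D$, let $Z_h$ count the nodes $y$ of depth $h$ in $G$ such that $w_y$ leads some state of $D$ to $p$. The parent of a counted node is counted. Given the first $h$ levels, the process therefore dies in the next step with probability at least $e^{-dZ_h}$. So almost surely $Z_h$ reaches 0 or tends to infinity. If $\rho(D)\le1$, then $\mathbb EZ_h$ is bounded, and Fatou's lemma excludes the second case. The same statements hold for the subtree below every node.

Let $q\in R_V$. König's lemma gives an infinite path into the root that carries a left-infinite run in $V$ ending in $q$. Beyond some node, this run lies in a single SCC $D$. By the previous paragraph, almost surely $D$ is supercritical and the number of nodes $y$ of depth $h$ with $q\in\delta(D,w_y)$ tends to infinity. This proves "only if" in claim 1.

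The infinite path lies in $G^*$. So the set $R_V^h$ of $G^*$ lies between $R_V$ and the set $R_V^h$ of $G$, and it equals $R_V$ for large $h$. At least a $1/|Q|$ fraction of the nodes just counted use the same state of $D$. Given the first $h$ levels, each belongs to $G^*$ independently with probability $\nu$. Claim 2 follows.

For "if" in claim 1, let $p$ be a state of a supercritical SCC $D\subseteq V$ with $\delta(p,w)=q$. Choose $k$ with $B_D^k(p,p)>1$. With positive probability some node has $w_y=w$. The descendants joined to it by successive blocks of length $k$, each leading from $p$ to $p$, form a Galton–Watson process of mean $B_D^k(p,p)$. It survives with positive probability, and then $q\in R_V$. ∎

### 3.2 Cycles of Random Machines

In an accessible machine, every state is the target of an arrow. Let $M_n$ be uniform among the machines with this weaker property, so that its targets form a uniform surjection onto $[n]$. Korshunov's theorem [13], with the constant of Lebensztayn [14] (see [1, Theorem 7]), states that

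$$\Pr(M_n\text{ is accessible})\to1-\kappa>0.\tag{3}$$

We work with $M_n$ and condition on accessibility at the end.

A *view* specifies the targets and outputs of some *revealed* arrows. A state is *hit* if it is the target of a revealed arrow, and *seen* if it is the source or target of one. A view may also declare some hit states *sealed*, meaning that no further arrow leads to them. Given a view, the unrevealed outputs are uniform and independent of each other and of all targets.

**Lemma 3.** *Condition on a view with $t$ arrows, $n'$ unsealed states, and $b$ states that are not hit. An unrevealed arrow leads to a given hit state with probability at most $1/n'$, and to any other given state with probability at most $1/b$. If $t\le n/2$, it leads to each unsealed state with probability between $1/(3n)$ and $2/n$.*

*Proof.* The $N-t$ unrevealed targets form a uniform map into the unsealed states that covers the $b$ states not yet hit. The bound $1/b$ follows by symmetry.

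Call an arrow spare if the other arrows already cover these $b$ states. Given that an arrow is spare, its target is uniform on the unsealed states. Otherwise its target is one of the $b$ states. This gives the bound $1/n'$.

At most $b$ arrows are not spare, so each is spare with probability at least $1-b/(N-t)$. For $t\le n/2$ this is at least $1/3$, and $n'\ge b\ge n/2$. ∎

Fix a word $v$ of length $\ell\le n$, and follow its inputs from each of the $n$ states. By Lemma 3, the expected number of cycles with a marked state from which they read $v$ is at most

$$m^{-\ell}\frac{n}{n-\ell+1}\le \ell\, m^{-\ell}.\tag{4}$$

We call a cycle *short* if its length is at most a parameter $L$.

**Lemma 4.** *Let $\rho(W)<1$. With probability at least $1-\varepsilon_L-O(1/n)$, where $\varepsilon_L\to0$ as $L\to\infty$, every infinite path of $M_n$ whose label has a run within $W$ eventually stays on a short cycle.*

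*Proof.* For some $\gamma<1$, only $O(\gamma^km^k)$ words of length $k$ have a run within $W$. When the path first repeats a state, it has traversed a cycle labeled by such a word. By (4), the expected number of these cycles that are not short is $O(\sum_{\ell>L}\ell\gamma^\ell)$.

If the path later takes an arrow outside the cycle, follow it until it returns to the cycle or repeats a state of this detour. The arrows of the detour are distinct and do not belong to the cycle. Given a cycle of length $\ell$, a detour with a given start and a given label of length $k$ has probability at most $m^{-k}(\ell+k)/n$, by Lemma 3. The expected number of cycles with a detour is thus

$$O\Big(\sum_{\ell,k}\ell^2\gamma^{\ell+k}\,\frac{\ell+k}n\Big)=O(1/n).\qquad∎$$

Fix $h\ge1$. Let $G_v$ be a cycle labeled $v$ in which every vertex is the root of an independent copy of $G^*$ cut at depth $h$. A *pattern* is a possible isomorphism type $H$ of $G_v$ with $1\le|v|\le L$. Its weight is

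$$\mu(H)=\sum_{v}\frac{\Pr(G_v\cong H)}{|v|\,m^{|v|}}.$$

The *neighborhood* of a cycle of $M_n$ consists of the arrows whose target has a path of length less than $h$ to the cycle. The cycle *has pattern $H$* if its neighborhood does not contain the initial arrow and is isomorphic to $H$. Let $X_H$ count the cycles with pattern $H$.

**Lemma 5.** *Fix $L$ and $h$. Whp every short cycle has a pattern, and the paths of length at most $h$ from the initial state form a tree disjoint from the neighborhoods of the short cycles. This initial tree and the family $(X_H)$ converge jointly in total variation to the first $h$ levels of $T$ and Poisson variables with means $\mu(H)$, all independent. Moreover, $\mathbb EX_H\to\mu(H)$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent Poisson$(\theta)$ variables conditioned to be positive. Their mean is $d$, and the number of surjections from $N$ to $n$ points is

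$$\mathrm{Sur}(N,n)=N!\,(e^\theta-1)^n\,\theta^{-N}\Pr(\xi_1+\dots+\xi_n=N).$$

For fixed $a$ and $b$, the local limit theorem gives

$$\frac{\mathrm{Sur}(N-a,n-b)}{\mathrm{Sur}(N,n)}\sim\Big(\frac\nu n\Big)^a(e^\theta-1)^{-b}.\tag{5}$$

Suppose that $H$ has $a$ vertices, and hence $a$ edges, and that $b$ vertices are at distance less than $h$ from its cycle. A placement of $H$ as a neighborhood is a view with $a$ arrows whose $b$ hit states are sealed. Its probability is $m^{-a}$ times the ratio in (5). There are asymptotically $n^a/|\mathrm{Aut}\,H|$ placements, so

$$\mathbb EX_H\to\frac{(\nu/m)^a(e^\theta-1)^{-b}}{|\mathrm{Aut}\,H|}.\tag{6}$$

To identify this limit, let $\ell$ be the cycle length and $k_y$ the number of children of $y$ in the attached trees. Up to isomorphism, there are $\ell\prod_y k_y!/|\mathrm{Aut}\,H|$ ways to mark a cycle vertex and order all children. Each determines $v$ and has probability

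$$e^{-\theta\ell}(e^\theta-1)^{\ell-b}(\nu/m)^{a-\ell}\Big/\prod_y k_y!$$

in $G_v$. Since $e^{-\theta}(e^\theta-1)=\nu$, the limit in (6) is $\mu(H)$.

Now consider a joint factorial moment of finitely many $X_H$. By (5), disjoint placements contribute the product of the weights in the limit. If placements with distinct cycles overlap, their union has more arrows than states, so these contribute $O(1/n)$ by Lemma 3. Given disjoint placements, Lemma 3 shows that whp the arrows of the initial tree lead to distinct unseen states. Their outputs are independent and uniform. The method of moments gives the joint convergence and the disjointness for every finite family of patterns.

Finally, $\sum_H\mu(H)=\sum_{\ell\le L}d^\ell/\ell$. By (4), this sum bounds the expected number of all short cycles up to $o(1)$. Hence the expected number of short cycles not covered by a large finite family of patterns is arbitrarily small. ∎

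### 3.3 Reaching a Cycle

In a view, a pair $(s,q)$ is *open* if it is reachable along revealed arrows and no arrow leaving $s$ is revealed. A *move of depth $k$* from an open pair reveals, level by level, the arrows on all paths of length $k$ from $s$. It stops if an arrow leads to a state already seen, which we call a *collision*. If there is no collision, its leaves are new open pairs. Open pairs at other machine states remain open in either case.

**Lemma 6.** *Let $D$ be a supercritical SCC and $p\in D$. Condition on a view of bounded size that has $K$ open pairs with distinct machine states and with automaton states in $D$. Let $Y$ be a set of $K$ unsealed states. For large $n$, some pair in $Y\times\{p\}$ is reachable with probability at least $1-2e^{-cK}$.*

*Proof.* For each $q\in D$, choose $k_q\ge1$ with $B_D^{k_q}(q,p)\ge3$. Keep a pool of open pairs, initially the given ones. Repeatedly remove a pair $(s,q)$ and make a move of depth $k_q$ from it. If there is no collision, add the leaves with automaton state $p$ to the pool.

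Let $a$ bound the number of arrows in a move, and put $\eta=1/(12a^2)$. During the first $\lfloor\eta n\rfloor$ moves, at most $2a\eta n$ states are seen. By Lemma 3, a move has a collision with probability at most $4a^2\eta=1/3$.

Collisions are independent of the outputs, so a move adds at least two pairs in expectation. The pool size has bounded increments with conditional mean at least 1. For small $c$, the quantity $e^{-c\cdot\text{pool size}}$ is therefore a supermartingale. The pool runs empty during these moves with probability at most $e^{-cK}$.

In each move, fix a word $w$ of length $k_q$ from $q$ to $p$, and reveal the last arrow along its inputs last. With probability at least

$$\tfrac23\cdot m^{-k_q}\cdot\tfrac K{3n},$$

there is no earlier collision, the outputs agree with $w$, and this arrow leads into $Y$. By (1), the probability of making $\lfloor\eta n\rfloor$ moves without such a success is at most $e^{-cK}$. ∎

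The next lemma treats the critical case, in which a single search typically dies out quickly. We run many searches of decreasing depth. The search with index $j$ closes a cycle with probability of order $1/j$, and the sum of these probabilities diverges.

**Lemma 7.** *Let $C$ be an SCC with $\rho(C)=1$ that is reachable from a linear SCC $D\ne C$, and let $f\in C$. Condition on a view of bounded size that has no sealed states and has an open pair with automaton state in $D$. Then whp some path from the initial state has a run that visits $f$ infinitely often.*

*Proof. Starting points.* From an open pair $(s,q)$ with $q\in D$, make a move whose depth is the distance from $q$ to $f$. If there is no collision, exactly one leaf has its automaton state in $D$, and we continue from it. With probability at least $m^{-|Q|}$, another leaf has automaton state $f$.

Make $\lfloor n^{0.4}\rfloor$ such moves. A collision occurs with probability $O(n^{-0.2})$. So whp we obtain open pairs $(s_j,f)$ with distinct states $s_j$, indexed by

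$$J=\{j\in\mathbb N: n^{0.35}<j\le n^{0.39}\}.$$

*The searches.* We process $J$ in increasing order. In round $j$, put $\ell=\lfloor\sqrt{n/j}\rfloor$, and note that $\ell^3/n\le n^{-0.025}$. A path from $s_j$ is *fresh* if its states after $s_j$ are distinct and were unseen at the start of the round, and its label has a run from $f$ within $C$. The round reveals all arrows that leave the endpoints of fresh paths of length less than $2\ell$. Later starting points remain open.

A given label occurs on a fresh path of length $k$ with probability at most $m^{-k}$. The expected number of fresh paths of length $k$ is thus at most $\sum_qB_C^k(f,q)=O(1)$. If $t_j$ arrows are revealed before round $j$, then

$$\mathbb Et_j=O\Big(n^{0.4}+\sum_{i<j}\sqrt{n/i}\Big)=O\big(\sqrt{nj}\big).\tag{7}$$

As $t_j$ is increasing, whp $t_j\le n^{0.8}$ for all $j\in J$.

A *witness* in round $j$ is a fresh path followed by an arrow back to one of its states, such that the resulting lasso $(u,v)$ satisfies

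$$|u|,|v|\le\ell\qquad\text{and}\qquad\delta(f,u)=\delta(f,v)=f.$$

The round reveals all witnesses, and any witness yields the required path. Let $X$ be their number, and condition on a history with $t_j\le n^{0.8}$.

*First moment.* At most $2t_j+2\ell$ states are seen while we follow one lasso. By Lemma 3, a given pair $(u,v)$ as above is realized by a witness with probability at least

$$m^{-|uv|}\Big(1-\frac{4(t_j+\ell)}n\Big)^{2\ell}\frac1{3n}.$$

Since $\sum_{1\le k\le\ell}B_C^k(f,f)\ge c\ell$, summing over $u$ and $v$ gives

$$\mathbb EX\ge\frac cj\exp\Big(-\frac{16\,t_j}{\sqrt{nj}}\Big).\tag{8}$$

*Second moment.* Condition further on the arrows of one witness $\lambda$. Any other witness consists of $k\ge1$ detours, separated by possibly empty stretches along $\lambda$. A detour starts at a state of $\lambda$ with an arrow not in $\lambda$. It ends when it next meets a state of $\lambda$, or when the witness ends. All detour arrows are distinct and unrevealed.

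Each state of $\lambda$ has one outgoing arrow in $\lambda$. The stretch before a detour is therefore determined by its length, which leaves $O(\ell)$ choices. The final stretch is forced, because a witness ends at its first repeated state.

The label $w$ of a detour has a run within $C$ and length at most $2\ell$. The sum of $m^{-|w|}$ over these words is $O(\ell)$. The last arrow of the detour must lead to one of at most $4\ell$ states already used by the two witnesses, which has probability $O(\ell/n)$. Hence, for large $n$,

$$\mathbb E[X\mid\lambda]\le\sum_{k\ge0}O(\ell^3/n)^k\le2.$$

It follows that $\mathbb EX^2\le2\,\mathbb EX$, so $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge\mathbb EX/2$.

*Summing over the rounds.* Put

$$S=\sum_{j\in J}\frac1j\sim0.04\ln n,\qquad A=\frac1S\sum_{j\in J}\frac1j\cdot\frac{t_j}{\sqrt{nj}}.$$

By (8) and Jensen's inequality, whp the conditional success probabilities of the rounds sum to at least $cSe^{-16A}$. By (7), $\mathbb EA=O(1)$, so this sum tends to infinity in probability. By (1), whp some round has a witness. ∎

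### 3.4 Asymptotic Density

For closed $V$ and $v\in\Sigma^+$, let $\mathrm{Rej}_V(v)$ be the set of states in $V$ from which $v^\omega$ is rejected. Write $v^{(j)}$ for the rotation of $v$ that starts at position $j$, and define

$$\Lambda_V=\sum_{v\in\Sigma^+}\frac1{|v|\,m^{|v|}}\Big(1-\prod_{j=0}^{|v|-1}\big(1-x_V(\mathrm{Rej}_V(v^{(j)}))\big)\Big).\tag{9}$$

A word contributes only if it has a run within some $C_f\subseteq V$. For viable $V$, the series therefore converges geometrically.

**Theorem 1.** *Let $|I|\ge2$. Every ω-regular property $\varphi$ over $I\times O$ has a density, namely*

$$r^\infty_\varphi=\sum_{V\text{ viable}}p_V\,e^{-\Lambda_V}.$$

*Proof.* Call a quantity *negligible* if its absolute value vanishes when we take the upper limit as $n\to\infty$, then $h\to\infty$, then $K\to\infty$, and finally $L\to\infty$.

*A typical machine.* Let $V$ be the set $V_h$ of the initial tree of $M_n$. For a state $s$ on a cycle with a pattern, let $R^h_V(s)$ refer to the tree attached at $s$. The following hold except with negligible probability:

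- (a) Level $h$ of the initial tree is $K$-rich, and $p_V>0$.
- (b) Every short cycle has a pattern with $K$-thick trees, and its neighborhood is disjoint from the initial tree.
- (c) For every state $s$ on a short cycle and every $q\in R_V^h(s)$, the pair $(s,q)$ is reachable.
- (d) The conclusion of Lemma 4 holds for all $W$ with $\rho(W)<1$.

Items (a), (b) and (d) follow from Lemmas 1, 2, 4 and 5. For (c), condition on a placement of one pattern with $K$-thick trees and on a disjoint $K$-rich initial tree. Given $s$ and $q$, thickness provides a state $p$ and a set $Y$ of $K$ unsealed states whose paths to $s$ lead from $p$ to $q$. Richness provides the open pairs for Lemma 6. So $(s,q)$ is unreachable with probability at most $2e^{-cK}$. By Lemma 5, we may sum over the placements of a large finite family of patterns. The resulting bound $2L|Q|e^{-cK}\sum_H\mu(H)$ is negligible.

*Violations on short cycles.* Assume (a)–(d). Suppose that a path from the initial state eventually stays on a short cycle. Let $(s,q)$ be the pair it reaches by its last arrow outside the cycle. The neighborhood does not contain the initial arrow, so the preceding $h$ steps run through the tree attached at $s$, starting at depth $h$. That starting state is outside the initial tree, so the automaton is already in $V$ there. Hence

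$$q\in R^h_V(s).\tag{10}$$

Call a short cycle *harmful* if $R^h_V(s)\cap\mathrm{Rej}_V(v_s)\ne\emptyset$ for one of its states $s$, where $v_s$ is its label read from $s$. By (10) and (c), some violating path eventually stays on a short cycle if and only if there is a harmful cycle.

For fixed $V$, harmfulness depends only on the pattern. By Lemma 2, as $h\to\infty$ the total weight of the harmful patterns tends to the part of (9) with $|v|\le L$.

*Accessibility.* A *source cycle* is a cycle that no other arrow enters. An accessible machine has none. Source cycles correspond to patterns with trivial trees. These are not harmful, and their total weight is $\sum_{\ell\le L}\kappa^\ell/\ell$.

By Lemma 5, the probability of having no short source cycle differs negligibly from $\exp(-\sum_{\ell\ge1}\kappa^\ell/\ell)=1-\kappa$. By (3), this event and accessibility therefore differ with negligible probability.

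*Viable sets.* If $V$ is viable, the run on any violating path eventually stays in a set $C_f$ with $\rho(C_f)<1$. By (d), the machine satisfies $\varphi$ exactly when it has no harmful cycle. The independence in Lemma 5 now shows that

$$\Pr(M_n\text{ is accessible and satisfies }\varphi,\text{ and }V_h=V)$$

differs negligibly from $(1-\kappa)\,p_V\,e^{-\Lambda_V}$.

*Other sets.* Suppose that $V$ contains a fatal state $f$. We show that the same probability is negligible.

If $f$ is reachable from a supercritical SCC in $V$, then $x_V(\{f\})>0$ by Lemma 2. The loops at $f$ within $C_f$ give

$$\Lambda_V\ge x_V(\{f\})\sum_{k\ge1} B_{C_f}^k(f,f)/k=\infty.$$

The probability of having no harmful cycle is then negligible.

Otherwise, the SCC $C$ of $f$ satisfies $1\le\rho(C_f)\le\rho(C)\le1$. Thus $C=C_f$, and every run that visits $f$ infinitely often rejects. If $C$ is not linear, Lemma 1 gives a linear SCC $D\ne C$ in $V$ from which $C$ is reachable. Lemma 7, applied to the $K$-rich initial tree, yields a violation whp.

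If $C$ is linear, (a) gives a path from the initial state whose run eventually stays in $C$. Suppose that the run visits $f$ only finitely often. Since $\rho(C\setminus\{f\})<1$, the path eventually stays on a short cycle by (d). By (10) and thickness, $f$ is then reachable from a supercritical SCC in $V$, a contradiction. So the path violates $\varphi$.

Summing over $V$ and dividing by the probability in (3) proves the theorem. ∎

The limit is the same if we count all $n$-state machines, accessible or not. Given its state set, the reachable part of a uniform machine is a uniform accessible machine, and its size tends to infinity in probability.

### 3.5 Computing the Density

Let $Q_\top$ be the set of states from which every word is accepted. The words that lead from $q_0$ into $Q_\top$ are the *good prefixes*. A property is *co-safety* if every model has a good prefix, and *safety* if its complement is co-safety.

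**Theorem 2.** *Let $\varphi$ be ω-regular and $|I|\ge2$.*
1. *The density lies in the field generated by the algebraic numbers and the finitely many values $x_V(P)$.*
2. *The density can be computed from $\mathcal A$ to any given precision.*
3. *If $\varphi$ is safety or co-safety, its density is the algebraic number $\Pr(V_\infty\subseteq Q_\top)$.*

*Proof.* For closed $V$, the event $V_\infty\subseteq V$ means that the types outside $V$ die out. Its probability is the coordinate $q_0$ of the least nonnegative solution of

$$z_q=1\quad(q\in V),\qquad z_q=\prod_{i\in I}\frac1m\sum_{o\in O}z_{\delta(q,(i,o))}\quad(q\notin V).$$

This number is algebraic and computable by quantifier elimination over the reals. By Möbius inversion, so is each $p_V$.

*Claim 1.* A language is cyclic if it is closed under rotations, positive powers and roots. Berstel and Reutenauer [4] proved that, for a regular cyclic language $\mathcal L$ of nonempty words, the series $\exp\sum_{w\in\mathcal L}w/|w|$ in commuting letters is a rational function over $\mathbb Q$.

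For viable $V$, let $\mathcal L$ consist of the words $(\sigma_0,P_0)\cdots(\sigma_{k-1},P_{k-1})$ with $P_j=\mathrm{Rej}_V(v^{(j)})\ne\emptyset$, where $v=\sigma_0\cdots\sigma_{k-1}$. As $V$ is closed, these sets are either all empty or all nonempty for a given $v$. The language is cyclic. It is regular because $P_j=\sigma_j^{-1}P_{j+1}$ cyclically, and $P_0$ is determined by the state reached and the highest color seen on reading $v$ from each state.

Substituting $y(P)/m$ for each letter $(\sigma,P)$ gives a rational function $\zeta_V(y)$. Its series converges on a polydisc of radius greater than 1, and (9) says that

$$e^{-\Lambda_V}=\zeta_V(1-x_V)/\zeta_V(1).$$

*Claim 2.* The tails of (9) have computable bounds in terms of the matrices $B_{C_f}$, so it suffices to approximate $x_V$. The iterates of (2) converge to it from above.

For lower bounds, enumerate the rational vectors $y$ with entries in $[0,1]$ such that $y(\emptyset)=0$ and $y(P)<\Phi(y)(P)$ whenever $y(P)>0$. By monotonicity, each lies below $x_V$. By strict concavity of $1-e^{-z}$, the vector $(1-\varepsilon)x_V$ satisfies these inequalities for $0<\varepsilon<1$. So do all nearby rational vectors with the same support. The lower bounds therefore approach $x_V$.

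*Claim 3.* Closed subsets of $Q_\top$ are viable and have $\Lambda_V=0$. Let $p_V>0$ and $V\not\subseteq Q_\top$. For a safety property, $V$ contains a terminal SCC from which all words are rejected, and its spectral radius is $d$. For a co-safety property, Lemma 1 gives a supercritical or linear SCC in $V\setminus Q_\top$, and all runs staying in it reject. In both cases, a state of highest color in that SCC is fatal, so $V$ is not viable. ∎

We next characterize the extreme values. The game below is the usual synthesis game, in which the environment chooses an input and the system answers with an output.

**Theorem 3.** *Let $|I|\ge 2$, and let $U$ be the set of states from which no fatal state is reachable.*
1. *$r^\infty_\varphi>0$ if and only if the system can force $\mathcal A$ into $U$.*
2. *$r^\infty_\varphi<1$ if and only if (i) some word is rejected from a state of a supercritical SCC, or (ii) a fatal state is reachable from a linear SCC.*

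*For deterministic parity automata, the first problem is P-complete and the second is in NC.*

*Proof.* The density is positive exactly when $V_\infty\subseteq U$ has positive probability. This means that some choice of outputs puts all types on some level into $U$. Such a choice is a winning strategy in the reachability game, and every winning strategy yields one by König's lemma.

The density is less than 1 exactly when, with positive probability, $V_\infty$ is not viable or $\Lambda_{V_\infty}>0$. Every supercritical or linear SCC lies in $V_\infty$ with positive probability. By Lemma 1, the first event is thus possible exactly when such an SCC can reach a fatal state. A state that rejects some word rejects an ultimately periodic one. By Lemma 2, the second event is thus possible exactly when (i) holds. This proves the second claim.

SCCs can be computed in NC, and so can the comparison of a spectral radius with 1 [12, Lemma 3]. Reachability games are in P. For a co-safety property, Theorem 2 shows that the density is positive exactly when the system can force a good prefix. This includes the P-hard problem of solving reachability games. ∎

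## 4 Density of LTL Properties

For an LTL formula, $I$ and $O$ are the sets of valuations of the input and output propositions.

**Theorem 4.** *For LTL formulas with at least one input proposition, deciding $r^\infty_\varphi>0$ is 2EXPTIME-complete, and deciding $r^\infty_\varphi<1$ is PSPACE-complete.*

*Proof. Positive density.* Apply Theorem 3 to a deterministic parity automaton of doubly exponential size. For the lower bound, a co-safety formula has positive density exactly when it is realizable, by Theorem 2. Realizability of co-safety LTL is 2EXPTIME-hard [2].

*Density less than 1: lower bound.* If $\psi$ is valid, then $\Box\psi$ has density 1. Otherwise $\Box\psi$ has no good prefix, and every terminal SCC satisfies condition (i). Validity is PSPACE-hard.

*Density less than 1: upper bound.* We follow the method of [12]. Let $\mathcal N$ be the reachable part of the standard generalized Büchi tableau for $\neg\varphi$ [3]. It can be written out using polynomial work space. Each state has at most one predecessor per letter, so distinct paths with the same endpoint have distinct labels. Define $B_W$ and $\rho(W)$ for $\mathcal N$ by counting transitions as before.

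Condition (i) says that the number of words that are not good prefixes grows at an exponential rate greater than $m$. It therefore holds exactly when $\rho(W)>1$, where $W$ is the set of states of $\mathcal N$ that accept some word. We test this first. If it fails, it remains to decide whether $V_\infty$ is non-viable with positive probability.

Call an SCC of $\mathcal N$ fatal if it meets all acceptance sets and has spectral radius at least 1. In either automaton, a fatal state or SCC can be reached after reading $u$ if and only if some extension $u'$ of $u$ satisfies

$$\sum_{v\,:\,u'v^\omega\notin\varphi}m^{-|v|}=\infty.$$

For "only if", sum over the loops at a fatal state $f$ within $C_f$. In $\mathcal N$, sum over the loops at a state of the fatal SCC, each followed by a fixed loop through all acceptance sets. For "if", note that otherwise every $v$ in the sum has a run within a set of spectral radius less than 1.

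By König's lemma, we must therefore decide whether there are an SCC $S$ of $\mathcal N$ that can reach a fatal SCC, and a state $f\in S$, such that

$$\Pr(\text{some branch of }T\text{ has a run from }f\text{ within }S)>0.\tag{11}$$

Since (i) fails, $\rho(S)\le1$. If $\rho(S)<1$, then (11) fails. If $\rho(S)=1$, we claim that (11) holds exactly when there is no *fork*. A fork is a pair of words $w(i,o)$ and $w(i',o')$ with $i\ne i'$ that both have runs from $f$ within $S$.

Let $g$ be a positive vector with $B_Sg=g$. Consider the subset automaton of $S$, restricted to the nonempty sets reachable from $\{f\}$. Distinct states have disjoint sets of successors under each letter. Hence $P\mapsto\sum_{q\in P}g(q)$ is a positive eigenvector of its matrix with eigenvalue 1. Its terminal SCCs thus have spectral radius 1, and all others have a smaller one. So (11) holds exactly when some terminal SCC is linear.

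Without a fork, each set has successors under only one input, so all row sums are at most 1. In a terminal SCC they must equal 1, which makes it linear. With a fork, every terminal SCC contains a set that includes $f$, because $S$ is strongly connected. Reading $w$ from that set leads to a set with successors under two inputs, so the SCC is not linear. This proves the claim.

Finding a fork is a reachability problem in $S\times S$. All tests are thus in NC in the size of $\mathcal N$, which gives PSPACE by [12, Lemma 2]. ∎

### 4.1 Fairness and Response

We return to the formulas from the introduction, where $d=m=2$.

The automaton for $\varphi_1$ has two states, which record whether the last letter was $\sigma=(\mathit{req},\neg\mathit{gr})$. It is strongly connected, so $V_\infty=Q$. The odd state $f$ has $\rho(C_f)=1/2$, so $Q$ is viable. Only the words $\sigma^k$ contribute to (9), and $x_Q(Q)=\nu$. Hence

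$$\Lambda_Q=\sum_{k\ge1}\frac{1-(1-\nu)^k}{k\,2^k}=\ln(1+\nu),\qquad r^\infty_{\varphi_1}=\frac1{1+\nu}.$$

If $\nu$ were algebraic, the equation $e^{-2\nu}=1-\nu$ would contradict the Hermite–Lindemann theorem. So this density is transcendental.

The automaton for $\varphi_2$ has a waiting state, a pending state $f$ and an accepting sink. The waiting state forms a linear SCC, so again $V_\infty=Q$. Two letters loop at $f$, so $\rho(C_f)=1$, the state $f$ is fatal, and $r^\infty_{\varphi_2}=0$. The only supercritical SCC is the sink, so $\Lambda_Q=0$. Counting cycles of bounded length alone would wrongly suggest density 1.

In both examples, the descendants in $T$ that stay in $C_f$ die out almost surely. Both formulas therefore hold almost surely on all branches of $T$.

## 5 Discussion

The density of an ω-regular property still exists when lassos are replaced by machines with input. Over lassos, it depends only on the terminal components of the automaton. Over machines, other rejecting components matter as well. The threshold is whether the number of their loops grows at an exponential rate of at least $|O|$.

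Theorem 3 identifies the specifications for which guessing a large machine and model checking it succeeds after a bounded expected number of attempts. The system must be able to force, in finitely many steps, a history after which all reachable rejecting components are below this threshold. By Theorem 4, recognizing these LTL specifications is as hard as realizability.

Our results concern the uniform distribution and give no rate of convergence. They also do not cover nested path quantifiers. We leave open whether CTL* or the modal μ-calculus has a convergence law on these machines.
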